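# A Sharp Threshold for Oracle Inference in Mendelian Randomization by Instrument Borrowing under Gaussian Random-Effect Pleiotropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instrument borrowing strengthens Mendelian randomization (MR) for a primary outcome by using auxiliary outcomes that share its valid instruments. We determine how much can be gained, and from how many traits, in a summary-data model with $K$ instruments whose exposure associations are known and of comparable size. A fixed fraction of the instruments, possibly a minority, is valid for all traits. The pleiotropy of each remaining instrument is an arbitrary vector plus a Gaussian random effect of known covariance. Let $\lambda$ be the largest ratio of random-effect variance to sampling variance over trait contrasts, and let $D$ be the Kullback–Leibler divergence between a valid and a centred invalid instrument. For at most $K$ traits and $D=o(\log K)$, a regime in which the valid instruments cannot be recovered, we prove a sharp threshold at $\lambda D=(\pi^2/2)\log K$. Above it, a new estimator is uniformly asymptotically equivalent to the oracle that knows the valid instruments. Below it, no estimator is uniformly $\sqrt K$-consistent. For independently sampled traits with fixed common heterogeneity and coheterogeneity strictly between 0 and 1, the threshold is an explicit multiple of $\sqrt{\log K}$ traits. For a fixed set of traits, we find the exact minimax exponent and the cost of not knowing the covariance.

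**Key Words:** Coheterogeneity; Horizontal pleiotropy; Instrument borrowing; Invalid instruments; Minimax theory; Oracle efficiency.

## 1 Introduction

Genome-wide association studies (GWAS) now supply hundreds or thousands of instruments for common exposures, and many of them are invalid because of pleiotropy. Robust MR methods usually assume that the valid instruments form a majority or a plurality (Kang et al., 2016; Hartwig et al., 2017; Guo et al., 2018). Their benchmark is the oracle, the inverse-variance weighted (IVW) estimator computed on the valid instruments. It is typically reached by first selecting those instruments. Selection fails when pleiotropy is comparable to sampling error, which has motivated inference that does not depend on it (Guo, 2023; Burman et al., 2026).

The cost of such pleiotropy can be severe. With one outcome, equal instrument strengths and a fixed minority of arbitrarily invalid instruments, the problem is that of estimating an empirical null. The minimax error is then of order $(\log K)^{-1/2}$, against $K^{-1/2}$ for the oracle (Kotekal and Gao, 2025). The logarithmic barrier persists for multivariate data with unrestricted shifts (Diakonikolas et al., 2025), and adaptive confidence intervals pay a further price (Wang et al., 2026).

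Multiple outcomes have been used for identification under unmeasured confounding (Zhou et al., 2024). Chattopadhyay and Chatterjee (2026) proposed another use, based on the idea that related outcomes share valid instruments. They select an auxiliary trait by its *coheterogeneity*, the correlation of its pleiotropic effects with those of the primary trait. They then apply bivariate versions of MR-Mode and MR-PRESSO. Their theory concerns the coheterogeneity statistic, and the gains in causal inference are shown empirically. They suggest extensions to jointly normal pleiotropy and to more outcomes, and caution that higher dimension may erode the gains.

In this article, we determine the limits of instrument borrowing in such an extension. Invalid instruments have normal random effects, as in MR-Mix and the contamination mixture (Qi and Chatterjee, 2019; Burgess et al., 2020), but the mean of each is left arbitrary. With known exposure associations and a known random-effect covariance, we locate the exact boundary of oracle inference in the regime where any selection rule misclassifies $K^{1-o(1)}$ instruments. Three consequences follow.

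- Oracle inference does not require finding the valid instruments.
- In an exchangeable model, partially coheterogeneous traits are more useful than either uncorrelated or perfectly correlated ones.
- Even one auxiliary trait can improve the error by a power of $K$.

## 2 Methods

### 2.1 Background Setup and Notations

Let $Y_1$ be the primary outcome and $Y_2,\dots,Y_d$ the auxiliary outcomes. The causal effects of the exposure $X$ form an unrestricted vector $\theta\in\mathbb R^d$, so no trait is assumed to be a negative control. For instrument $k$, let $\gamma_k$ be its association with $X$ and $\hat\beta_k\in\mathbb R^d$ its estimated associations with the outcomes. We write

$$\hat\beta_k=\gamma_k\theta+\alpha_k+\epsilon_k,\qquad k=1,\dots,K,$$

and impose the following conditions, with fixed known constants $0<c_x\le C_x$ and $0<p<1$.

**(C1)** *Sampling model.* The $\gamma_k$ are known, $c_x\le|\gamma_k|\le C_x$, and $d\le K$. The $\epsilon_k$ are independent $\mathcal N(0,\Sigma)$, with $\Sigma$ known and positive definite.

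**(C2)** *Shared valid instruments.* There is an unknown set $\mathcal V$ with $|\mathcal V|\ge pK$ on which $\alpha_k=0$.

**(C3)** *Pleiotropy.* For $k\notin\mathcal V$, $\alpha_k=a_k+\eta_k$. The $a_k\in\mathbb R^d$ are arbitrary fixed vectors. The $\eta_k$ are independent $\mathcal N(0,T)$ and independent of the sampling errors.

Let $\mathcal P(T)$ be the resulting class of distributions as $\theta$, $\mathcal V$ and the $a_k$ vary. The quantities $d$, $\Sigma$ and $T$ may depend on $K$. Overlap between the outcome GWAS enters through $\Sigma$.

The vectors $a_k$ absorb directional pleiotropy and any number of heritable confounders. They may depend on $\gamma_k$, so InSIDE is not assumed, and no minimum size is imposed on $\alpha_k$. The matrix $T$ may be singular. For example, its first row may vanish, which leaves the pleiotropy on $Y_1$ unrestricted.

If $T'\succeq T$, every law in $\mathcal P(T')$ is a mixture of laws in $\mathcal P(T)$ with the same $\theta$ and $\mathcal V$. Thus $T$ need only be a lower bound on the random-effect covariance.

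Put $\sigma_1^2=\Sigma_{11}$ and $B=\sum_{k\in\mathcal V}\gamma_k^2$. The oracle estimator is

$$\hat\theta_1^{\rm or}=B^{-1}\sum_{k\in\mathcal V}\gamma_k\hat\beta_{k,1}\sim\mathcal N(\theta_1,\sigma_1^2/B).$$

### 2.2 The Threshold for Oracle Inference

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma^{-1}T$. Define

$$\lambda=\lambda_1,\qquad D=\sum_{j=1}^d h(\lambda_j),\qquad h(x)=\frac12\Big\{\log(1+x)-\frac{x}{1+x}\Big\}.$$

Then $D=\mathrm{KL}\{\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma+T)\}$ measures how well a single instrument can be classified. The eigenvalue $\lambda$ measures the heterogeneity of the most heterogeneous trait contrast.

**Theorem 1 (Sharp threshold).** *Assume (C1)–(C3), with $T$ known, and let $K\to\infty$ with $D=o(\log K)$.*

*(i)* **Oracle inference.** *If $\liminf\lambda D/\log K>\pi^2/2$, the estimator $\hat\theta_1$ of Section 2.3 satisfies*

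$$\sqrt K(\hat\theta_1-\hat\theta_1^{\rm or})/\sigma_1\xrightarrow{p}0$$

*uniformly over $\mathcal P(T)$. The statistic $\hat B$ defined there satisfies $\hat B/B\xrightarrow{p}1$, and $\hat\theta_1\pm z_{1-\alpha/2}\,\sigma_1\hat B^{-1/2}$ has asymptotic coverage $1-\alpha$, both uniformly.*

*(ii)* **Impossibility.** *If $\limsup\lambda D/\log K<\pi^2/2$, then for every $A<\infty$,*

$$\liminf_{K\to\infty}\ \inf_{\tilde\theta_1}\ \sup_{P\in\mathcal P(T)}P\big(\sqrt K|\tilde\theta_1-\theta_1|\ge A\sigma_1\big)\ge\tfrac12 .$$

*(iii)* **Failure of selection.** *In either case, every estimator $\hat{\mathcal V}$ has $\sup_{\mathcal P(T)}\mathbb E|\hat{\mathcal V}\triangle\mathcal V|\ge K^{1-o(1)}$.*

*Remark 1.* There is no intermediate range of $\lambda D/\log K$ in which the rate $K^{-1/2}$ is attainable only with an inflated variance. Outside the regime of the theorem, $D\ge C\log K$ with $C$ large allows exact recovery of $\mathcal V$ (Lemma 2). We do not determine the sharp boundary when $D$ is of order $\log K$.

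### 2.3 IB-Filter

The estimator has two components. Screening reduces the density of invalid instruments near the valid cluster to about $e^{-D}$. A signed filter then cancels the bias of those that remain.

Write $W_k=\Sigma^{-1/2}\hat\beta_k$, $\vartheta=\Sigma^{-1/2}\theta$ and $S=\Sigma^{-1/2}T\Sigma^{-1/2}$. Then $\theta_1=\sigma_1u^\top\vartheta$ for a known unit vector $u$. Let $v_1$ be a leading unit eigenvector of $S$, let $H=\mathrm{span}(u,v_1)$, and let $P_H$ be the projection onto $H$. Write $\phi_C$ for the $\mathcal N(0,C)$ density and $\phi=\phi_I$. Finally, put

$$b=\sqrt{2D},\qquad w(s)=\tfrac14\min(s^2,b^2).$$

**Lemma 1 (Filter).** *For each $\delta\in(0,1)$ there is $c>0$ such that, for every $b>0$, some symmetric finite signed measure $\mu$ on $\mathbb R$ satisfies*

$$\int e^{its}\mu(ds)=1\quad\text{for }|t|\le(1-\delta)b/\pi,\qquad\int e^{-w}\,d|\mu|\le e^{-cb^2}.$$

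Fix $\delta$ with $(1-\delta)^2\liminf\lambda D/\log K>\pi^2/2$, and take the corresponding $\mu$. It does not depend on the data.

*Step 1 (Pilot).* Split the instruments at random into two halves. Within a half of size $n$, link $j\ne k$ if $\phi(R_{jk})\ge\phi_{I+c_0S}(R_{jk})$, where

$$R_{jk}=\frac{\gamma_jW_k-\gamma_kW_j}{(\gamma_j^2+\gamma_k^2)^{1/2}},\qquad c_0=\frac{c_x^2}{2C_x^2}.$$

Retain the instruments with at least $pn/2$ links. The pilot $\tilde\vartheta$ of that half minimizes $\sup_{|v|=1}|\mathrm{median}_k\,v^\top(W_k/\gamma_k-z)|$ over $z$, the median being over retained instruments. Let $\hat B$ be the sum of $\gamma_k^2$ over the instruments retained in either half.

*Step 2 (Screening).* Let $S_\perp$ be the compression of $S$ to $H^\perp$, and let $M=S_\perp(I+S_\perp)^{-1}$. For every $k$, let $y_k$ be the projection of $W_k-\gamma_k\tilde\vartheta$ onto $H^\perp$, using the pilot of the other half. Set

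$$J_k=\mathbf 1\{y_k^\top My_k\le\operatorname{tr}M+D^{2/3}\}.$$

*Step 3 (Filtering).* Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 beyond 2. For $x,z\in H$, define

$$\Psi_0(x)=x\,\chi(|x|/\sqrt b),\qquad\Psi(x)=\Psi_0(x)-\int\Psi_0(x-sv_1)\,\mu(ds),$$

$$U(z)=\sum_{k=1}^KJ_k\gamma_k\Psi(P_HW_k-\gamma_kz).$$

Let $\hat z$ be the root of $U$ nearest to the projected first pilot $P_H\tilde\vartheta$, or that point itself if there is no root. Set $\hat\theta_1=\sigma_1u^\top\hat z$. This last step has dimension at most two, whatever the number of traits.

*Remark 2.* The product $\lambda D$ arises as follows. The filter removes frequencies below $\omega\approx\sqrt{2D}/\pi$, and screening pays for the variance that this creates. Random effects damp the remaining frequencies by $e^{-\lambda\omega^2/2}\approx e^{-\lambda D/\pi^2}$. The threshold is where this factor equals $K^{-1/2}$.

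### 2.4 A Fixed Number of Traits

When $d$, $\Sigma$ and $T$ are fixed, Theorem 1(ii) rules out the oracle rate. We now find the attainable rate, and allow several types of invalid instrument, such as shared and outcome-specific ones.

For a finite set $\mathcal T$ of covariance matrices, let $\mathcal P(\mathcal T)$ be the model in which each $\eta_k$ has some covariance in $\mathcal T$. Define

$$\lambda(\mathcal T)=\max_{v\ne0}\min_{T\in\mathcal T}\frac{v^\top Tv}{v^\top\Sigma v},\qquad\varepsilon_K(l)=K^{-l/\{2(1+l)\}}.$$

An estimator *attains* $\varepsilon_K$ if, for some $C$, its error is at most $(\log K)^C\varepsilon_K$ with probability tending to one uniformly over the class. The rate is *unimprovable* if, for some $C$, every estimator has error at least $(\log K)^{-C}\varepsilon_K$ with worst-case probability at least $1/2-o(1)$.

**Theorem 2 (Exact exponents).** *Assume (C1)–(C3), extended as above, with $d$, $\Sigma$ and the random-effect covariances fixed.*

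*(i)* **Known covariances.** *If $\lambda(\mathcal T)>0$, the rate $\varepsilon_K\{\lambda(\mathcal T)\}$ for $\theta_1$ is attained and unimprovable over $\mathcal P(\mathcal T)$.*

*(ii)* **Unknown covariance.** *One estimator, which does not use $T$, attains $\varepsilon_K(\lambda/2)$ over $\mathcal P(T)$ for every $T\ne0$. If $d\ge2$, then for every $l>0$ there are $T$ and $T'$, both with $\lambda=l$, for which $\varepsilon_K(l/2)$ is unimprovable over $\mathcal P(T)\cup\mathcal P(T')$.*

The estimator in (i) is built from modes of trait contrasts, with the Gaussian kernel multiplied by a cosine. In (ii), if $\Sigma=I$ and $d\ge3$, the matrices $T$ and $T'$ can be supported on two different auxiliary traits. Not knowing which of the two is informative therefore halves the effective heterogeneity.

*Remark 3.* Isolating a null component at high frequencies is due to Jin and Cai (2007); see also Gugushvili et al. (2011) and Kotekal and Gao (2025). Fast deconvolution rates for very smooth components go back to Pensky and Vidakovic (1999), and the Fourier perturbation used for Theorem 2 is of a standard type (Butucea and Tsybakov, 2008). The adaptive rule follows the idea of Lepski (1990), and directional medians are standard in robust estimation. The constant $\pi^2/2$ comes from an extremal problem of the kind studied by Beurling and Malliavin (1962). Our solution of it multiplies windows of the form introduced by van der Maas (1954).

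## 3 Implications for the choice of auxiliary traits

Suppose that the $a_k$ vanish and a positive fraction of the instruments is invalid. For fixed $T$, the law of large numbers shows that the coheterogeneity parameter of Chattopadhyay and Chatterjee (2026) converges to $T_{12}/\sqrt{T_{11}T_{22}}$. We therefore call the correlations in $T$ coheterogeneities. The results below still allow arbitrary $a_k$.

Consider $d$ exchangeable traits from independent samples:

$$\Sigma=\sigma^2I,\qquad T=\sigma^2\tau^2\{(1-\rho)I+\rho\mathbf 1\mathbf 1^\top\},\tag{1}$$

with $\tau>0$ and $\rho\in[0,1]$ fixed.

**Corollary 1 (Number of traits).** *Assume (C1)–(C3) and (1), and define*

$$d^*=\pi\sqrt{\frac{\log K}{2\rho\tau^2\,h\{(1-\rho)\tau^2\}}}\quad(0<\rho<1),\qquad d^*=\frac{\pi^2\log K}{\tau^2\log\log K}\quad(\rho=1).$$

*Oracle inference is possible if $\liminf d/d^*>1$. Uniform $\sqrt K$-consistency is impossible if $\limsup d/d^*<1$. For $\rho=0$, oracle inference is possible if $d\ge C\log K$ with $C$ large, and uniform $\sqrt K$-consistency is impossible if $d=o(\log K)$.*

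*Proof.* Here $\lambda=\tau^2\{1+(d-1)\rho\}$ and $D=h(\lambda)+(d-1)h\{(1-\rho)\tau^2\}$, both nondecreasing in $d$. As $d\to\infty$, $\lambda D\sim d^2\rho\tau^2h\{(1-\rho)\tau^2\}$ if $0<\rho<1$, and $\lambda D\sim\frac12\tau^2d\log d$ if $\rho=1$. Surplus traits can be discarded, so we may assume $d=O(d^*)$, which gives $D=o(\log K)$. Now apply Theorem 1. For $\rho=0$, use Lemma 2 and Theorem 1(ii). ∎

The shared part of the pleiotropy increases $\lambda$, and the trait-specific part increases $D$. Both grow linearly in $d$ only when $0<\rho<1$. In that case, order $\sqrt{\log K}$ traits give oracle inference, whereas recovering $\mathcal V$ takes order $\log K$ traits.

Next take two traits as in (1), but allow $\rho\in[-1,1]$ and a correlation $\rho_s$ between their sampling errors. Theorem 2(i) gives the rate $\varepsilon_K(\tau^2)$ for the primary trait alone. With borrowing it gives $\varepsilon_K(\lambda)$, where

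$$\lambda=\tau^2\max\Big\{\frac{1+\rho}{1+\rho_s},\frac{1-\rho}{1-\rho_s}\Big\}.$$

Borrowing improves the exponent exactly when $\rho\ne\rho_s$. When $\rho_s=0$ and the candidates are equally heterogeneous, the best single auxiliary trait has the largest $|\rho|$. This agrees with the rule of Chattopadhyay and Chatterjee (2026). With sample overlap or unequal heterogeneity, the ranking should be by $\lambda$.

## 4 Discussion

We have shown that, under (C1)–(C3), two spectral quantities determine the value of auxiliary traits. For a fixed set of traits, $\lambda$ gives the minimax exponent. For a growing set with $D=o(\log K)$, the product $\lambda D$ decides whether ignorance of the valid instruments has any first-order cost. The guarantees are uniform in the auxiliary causal effects.

The analysis has limitations. We treat the exposure associations as known, so weak-instrument bias and the winner's curse are not covered. The bias cancellation and the constant $\pi^2/2$ rely on normality of the random effects.

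Theorem 1 also needs a correct lower bound $T$. Observed heterogeneity includes the variation of the $a_k$ and cannot by itself certify such a bound, so $T$ is best treated as a sensitivity parameter. Theorem 2(ii) removes this requirement only for point estimation with a fixed set of traits.

Finally, the results are asymptotic in $\log K$ and convergence may be slow. We have not evaluated IB-Filter numerically.

## Appendix A: Proofs

We use the whitened variables of Section 2.3 and write $L=\log K$. A valid $W_k$ is $\mathcal N(\gamma_k\vartheta,I)$. An invalid one is normal with arbitrary mean and covariance $I+S$. The *spectrum* of a function is the support of its Fourier transform, and $\|\nu\|$ is the total variation norm of a measure. We use three classical facts.

**(F1)** If a set is convex and symmetric and $C'\succeq C$, its probability under $\mathcal N(a,C')$ is at most its probability under $\mathcal N(0,C)$ (Anderson, 1955).

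**(F2)** An integrable $f$ with spectrum in the ball of radius $\omega$ is entire. It satisfies $\|\nabla f\|_\infty\le\omega\|f\|_\infty$ and $\|f(\cdot+iy)\|_s\le e^{\omega|y|}\|f\|_s$ for $s=1,\infty$. These are the Bernstein and Plancherel–Pólya inequalities (Boas, 1954), applied along lines. Conversely, an entire function bounded by $Ce^{\omega|\operatorname{Im}z|}$ has spectrum in that ball (Paley–Wiener–Schwartz).

**(F3)** Let $f$ be holomorphic with $|f|\le A$ on a strip, and $|f|\le A\varepsilon$ on a segment inside it, where $\varepsilon\le1$. Then $|f(z)|\le A\varepsilon^{c(z)}$, where $c(z)>0$ is the harmonic measure of the segment in the slit strip (two-constants theorem; Ransford, 1995).

Also, $h(x)\ge\frac14\{x/(1+x)\}^2$. By eigenvalue interlacing, if $S'$ is a compression of $S$ and $M=S'(I+S')^{-1}$, then

$$\operatorname{tr}M^2\le4D,\qquad\operatorname{tr}M\le\operatorname{tr}\{S(I+S)^{-1}\}.\tag{2}$$

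### A.1 Proof of Lemma 1

Let $\omega=(1-\delta)b/\pi$. Let $\mathcal G\subset C_0(\mathbb R)$ consist of the Fourier transforms of functions in $L^1[-\omega,\omega]$. Take $g\in\mathcal G$ with $|g|\le e^{-w}$ on $\mathbb R$. The functions $e^{\pm i\omega z}g(z)$ are bounded in the upper and lower half-planes respectively. The Poisson inequality therefore gives

$$\log|g(z)|\le|\operatorname{Im}z|\Big\{\omega-\frac1\pi\int\frac{w(s)}{|s-z|^2}\,ds\Big\}.$$

For $z=b\xi$, the integral equals $b\int\min(s^2,1)/(4|s-\xi|^2)\,ds$. Since $\int\min(s^2,1)/(4s^2)\,ds=1$, Fatou's lemma gives $r_0=r_0(\delta)>0$ such that it is at least $(1-\delta/2)b$ when $|\xi|=r_0$.

Hence $\log|g(z)|\le-\delta b|\operatorname{Im}z|/(2\pi)$ on the circle $|z|=r_0b$. Averaging over this circle, subharmonicity gives

$$|g(0)|\le e^{-cb^2},\qquad c=\delta r_0/\pi^2.$$

The functional $e^wg\mapsto g(0)$ thus has norm at most $e^{-cb^2}$ on a subspace of $C_0(\mathbb R)$. By the Hahn–Banach and Riesz theorems, there is a measure $\mu$ with $\int e^{-w}d|\mu|\le e^{-cb^2}$ and $\int g\,d\mu=g(0)$ for all $g\in\mathcal G$. It is finite because $w$ is bounded. By Fubini's theorem, its Fourier transform equals 1 on $[-\omega,\omega]$. Symmetrizing and taking the real part preserve both properties. ∎

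### A.2 Proof of Theorem 1(i)

**Lemma 2 (Pilot).** *Assume (C1)–(C3) and $D\to\infty$. There are constants $C$ and $R_0$, depending only on $p,c_x,C_x$, such that the following hold uniformly over $\mathcal P(T)$. The retained set differs from $\mathcal V$ in $o_p(K)$ instruments. With probability tending to one, both pilots satisfy $|\tilde\vartheta-\vartheta|\le R_0$. If $D\ge CL$, the retained set equals $\mathcal V$ with probability tending to one.*

*Proof.* With probability tending to one, each half contains at least $0.9pn$ valid instruments. Condition on such a split.

For two valid instruments, $R_{jk}\sim\mathcal N(0,I)$. For any other pair, $R_{jk}$ is normal with covariance at least $I+c_0S$. The linking region is convex and symmetric. By (F1), the probability of a missing link between valid instruments, or of a link in any other pair, is at most

$$\int(\phi\,\phi_{I+c_0S})^{1/2}=\prod_j\frac{(1+c_0\lambda_j)^{1/4}}{(1+c_0\lambda_j/2)^{1/2}}\le e^{-c'D}.$$

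The inequality holds because minus the logarithm of each factor, like $h(\lambda_j)$, is positive for $\lambda_j>0$, quadratic at zero and logarithmic at infinity. Markov's inequality, applied to the number of wrong links, shows that each instrument is misclassified with probability $O(e^{-c'D})$. This proves the first and last claims.

Since $d\le K$, the matrix of whitened errors of the valid instruments has operator norm at most $3\sqrt K$ with probability tending to one. On this event, for every unit $v$, at most $9K/t^2$ of these errors exceed $t$ in absolute value in direction $v$. For a large constant $t$, the pilot criterion at $z=\vartheta$ is therefore at most $t/c_x$ with probability tending to one. Translation equivariance of the median gives $|\tilde\vartheta-\vartheta|\le2t/c_x$. ∎

Under the hypotheses of (i), $\lambda\to\infty$, and hence $D\to\infty$. Lemma 2 gives $\hat B/B\to1$ in probability. For each half, we condition on the other half and assume that its pilot is within $R_0$ of $\vartheta$. Put $z_0=P_H\vartheta$ and $x_k=P_HW_k-\gamma_kz_0$. All bounds below are uniform over $\mathcal P(T)$.

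*Step 1. Screening.* For valid $k$, $y_k^\top My_k$ has mean $\operatorname{tr}M+O(1)$ and variance $O(D)$, by (2). Hence $P(J_k=1)\to1$. Moreover, $x_k$ is standard normal on $H$ and independent of $J_k$.

For invalid $k$, use (F1) and the identity $\phi_{I+S_\perp}(y)=\phi(y)\det(I+S_\perp)^{-1/2}e^{y^\top My/2}$ to get

$$P(J_k=1)\le\det(I+S_\perp)^{-1/2}\exp\{(\operatorname{tr}M+D^{2/3})/2\}.$$

The conditional density of $x_k$ given $y_k$ is at most $\{\det(I+S_\perp)/\det(I+S)\}^{1/2}$. By (2), for every $f\ge0$,

$$\mathbb E\{J_kf(x_k)\}\le e^{-D+D^{2/3}}\int_Hf.\tag{3}$$

*Step 2. Second moments.* Let $\Xi(x)=\int\mathbf 1\{|x-sv_1|\le3\sqrt b\}\,|\mu|(ds)$. Within distance $\sqrt b$ of $x$, the function $\Psi-\Psi_0$ and its Jacobian are bounded by $C\sqrt b\,\Xi(x)$. Likewise, $\Psi_0$ and its Jacobian are bounded there by $C\sqrt b\,\mathbf 1\{|x|\le3\sqrt b\}$.

Since $w$ is $(b/2)$-Lipschitz, Lemma 1 gives

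$$\Xi(x)\le e^{-2cD+o(D)}e^{w(v_1^\top x)},\qquad\|\mu\|\le e^{D/2-2cD}.$$

For standard normal $Z$, $\mathbb Ee^{2w(Z)}\le b+1$. Hence $\mathbb E\,\Xi(x_k)^2\le e^{-4cD+o(D)}$ for valid $k$.

By Minkowski's inequality, $\int_H\Xi^2\le Cb\|\mu\|^2$. Hence (3) gives $\mathbb E\{J_k\Xi(x_k)^2\}\le e^{-4cD+o(D)}$ for invalid $k$. It also gives $\mathbb E[J_k\mathbf 1\{|x_k|\le3\sqrt b\}]\le e^{-D+o(D)}$.

Since $\Psi_0(x)=x$ for $|x|\le\sqrt b$ and the Jacobian of $\Psi_0$ is uniformly bounded, we obtain, uniformly in $k$,

$$\mathbb E\big|J_k\Psi(x_k)-\mathbf 1_{k\in\mathcal V}\,x_k\big|^2\to0,\qquad\mathbb E\sup_{|t|\le3C_xR_0}\big\|J_k\nabla\Psi(x_k+t)-\mathbf 1_{k\in\mathcal V}\,I\big\|\to0.\tag{4}$$

*Step 3. Bias.* For valid $k$, $\mathbb E\{J_k\Psi(x_k)\}=0$ because $\Psi$ is odd.

For invalid $k$, condition on the component of $W_k$ orthogonal to $v_1$, which determines $J_k$. Because $v_1$ is an eigenvector of $S$, the remaining coordinate is normal with variance $1+\lambda$. Let $\omega=(1-\delta)b/\pi$. The Fourier transform of $\phi_{1+\lambda}-\mu*\phi_{1+\lambda}$ vanishes on $[-\omega,\omega]$, so

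$$\|\phi_{1+\lambda}-\mu*\phi_{1+\lambda}\|_\infty\le(1+\|\mu\|)e^{-\lambda\omega^2/2}.$$

The integral of $|\Psi_0|$ along any line is $O(b)$. By the choice of $\delta$ and because $D=o(L)$,

$$|\mathbb E\{J_k\Psi(x_k)\}|\le\exp\{D-(1-\delta)^2\lambda D/\pi^2\}=o(K^{-1/2}).\tag{5}$$

*Step 4. The root.* The summands within a half are conditionally independent. Applying (4) and (5) to each half gives

$$U(z_0)=\sum_{k\in\mathcal V}\gamma_kx_k+o_p(\sqrt K),\qquad\sup_{|z-z_0|\le3R_0}\|\nabla U(z)+BI\|=o_p(K).$$

The map $z\mapsto z+U(z)/B$ thus has Lipschitz constant $o_p(1)$ on this ball, and it moves $z_0$ by $O_p(K^{-1/2})$. With probability tending to one it has a unique fixed point there, equal to

$$z_0+B^{-1}\sum_{k\in\mathcal V}\gamma_kx_k+o_p(K^{-1/2}).$$

Any other root of $U$ is at least $2R_0$ from the projected pilot, so this fixed point is $\hat z$. Multiplying by $\sigma_1u^\top$ proves the oracle equivalence. Coverage follows from the exact normality of $\hat\theta_1^{\rm or}$. ∎

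### A.3 Proof of Theorem 1(ii)

We show that invalid instruments can imitate a small shift of the valid ones. The first ingredient is the counterpart of Lemma 1 for bandwidths above $b/\pi$.

**Lemma 3 (Window).** *Fix $\delta\in(0,1)$. Put $m=\lceil\delta b^2\rceil$, $\mathcal E(s)=\min\{1,(b/|s|)^{2m}\}$ and $\omega_1=(1/\pi+3\delta)b$. For large $b$, there is an even probability density $\kappa$ with spectrum in $[-\omega_1,\omega_1]$ and $\kappa\le e^{O(b)}e^{-w}\mathcal E$.*

*Proof.* Let $n=\lceil b\rceil$ and $s_j=jb/n$, and define

$$\kappa_0(s)=\Big\{\frac{\sin(s/b)}{s/b}\Big\}^{2m}\prod_{j=1}^n\cos^2\Big\{\frac{b}{2\pi n}\sqrt{s^2+s_j^2-b^2}\Big\}.$$

This function is entire, and on $\mathbb R$ it is even, nonnegative, integrable and maximal at 0. Its exponential type is $2m/b+b/\pi\le\omega_1$, so its spectrum lies in $[-\omega_1,\omega_1]$.

For real $s$, the logarithm of the product is at most

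$$\frac b{\pi n}\sum_{j=1}^n\sqrt{(b^2-s^2-s_j^2)_+}\le\frac1\pi\int_0^b\sqrt{(b^2-s^2-t^2)_+}\,dt=\frac{b^2}4-w(s).$$

At $s=0$, the bound $\cosh x\ge e^x/2$ and the same Riemann sum give $\log\kappa_0(0)\ge b^2/4-O(b)$. Bernstein's inequality gives $\int\kappa_0\ge\kappa_0(0)/\omega_1$. Take $\kappa=\kappa_0/\int\kappa_0$. ∎

*Step 1. Reductions.* By the mixture property in Section 2.1, it suffices to prove the bound for a larger $S$. We may assume $\lambda\to\infty$, and hence $D\to\infty$. Indeed, we can raise the leading eigenvalue to $\max(\lambda,\lambda_0)$, where $\lambda_0\to\infty$ and $\lambda_0(D+\log\lambda_0)=o(L)$. This preserves the hypotheses.

Let $\Lambda\to\infty$ with $\Lambda^2=o\{\min(\lambda,D)\}$. Step 5 will require it to grow more slowly still. Let $E_0$ be the span of the eigenvectors with eigenvalue above $\Lambda/2$. Put $E=\mathrm{span}(E_0,u)$ and $F=E^\perp$. Then

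$$r:=\dim E\le1+D/h(\Lambda/2)=o(D).$$

For $x\in E\cap E_0^\perp$ and $y\in F$,

$$(x+y)^\top S(x+y)\le\Lambda^2|x|^2+(1+1/\Lambda)\,y^\top Sy.$$

Replace $S$ on $E_0^\perp$ by the quadratic form on the right. This leaves $\lambda$ unchanged. It multiplies $D$ by $1+o(1)$, by interlacing and the inequality $h(tx)\le t^2h(x)$ for $t\ge1$. We may therefore assume

$$S=S_E\oplus S_F,\qquad u\in E,\qquad\|S_F\|\le\Lambda,\qquad D=D_E+D_F.$$

Write points as $(x,y)\in E\times F$, and set $b=\sqrt{2D}$. Fix $\delta\in(0,1)$ and $c_1>0$ such that

$$(1/\pi+4\delta)^2\limsup\lambda D/L<1/2-2c_1.\tag{6}$$

Write $w(x)$ and $\mathcal E(x)$ for their values at $|x|$. The ball of radius $b$ in $E$ has volume at most $(2\pi eb^2/r)^{r/2}=e^{o(D)}$. Since $m\ge r$ eventually, $\int_E\mathcal E$ is at most twice this volume.

*Step 2. A band-limited approximation on $E$.* Let $g(x)=(u^\top x)\phi(x)$. Choose $R$ with $\sqrt{r+b}=o(R)$ and $R=o(b)$, and set

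$$\Theta(x)=(\mathbf 1_{[-R,R]}*\kappa)(|x|).$$

Then $0\le\Theta\le1$. On $|x|\le R/2$ we have $1-\Theta\le e^{O(b)-R^2/16}\to0$, so $\Theta\to1$ in $\phi$-probability. The function $-w+\log\mathcal E$ is $O(b)$-Lipschitz and $bR=o(D)$, so $\Theta\le e^{o(D)}e^{-w}\mathcal E$.

Since $\mathbf 1_{[-R,R]}*\kappa$ is even and entire, replacing $|x|$ by $\sqrt{z^\top z}$ extends $\Theta$ to an entire function. Because $|\operatorname{Im}\sqrt{z^\top z}|\le|\operatorname{Im}z|$, (F2) places its spectrum in the ball of radius $\omega_1$.

Let $\tilde g$ be $g$ with all frequencies $|t|>\delta b$ removed. Then

$$\|\tilde g-g\|_\infty\le(2\pi)^{-r}\int_{|t|>\delta b}|t|e^{-|t|^2/2}dt\le e^{-\delta^2D/2+O(r)}.$$

The function $G=\Theta\tilde g$ has spectrum in the ball of radius $\omega=(1/\pi+4\delta)b$. With $c_2=\delta^2/3$, it satisfies

$$G=\Theta g+\mathcal R,\qquad|\mathcal R|\le e^{-c_2D}e^{-w}\mathcal E,\qquad|G|\le e^{o(D)}\mathcal E.\tag{7}$$

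Let $\xi\sim\mathcal N(0,I+S_E)$ and $\nu_E(x)=\mathbb E\,G(x+i\xi)$, which is real. Taking Fourier transforms shows that $G=\nu_E*\phi_{I+S_E}$. By (F2) and Gaussian concentration of $|\xi|$,

$$\|\nu_E\|\le\|G\|_1\,\mathbb Ee^{\omega|\xi|}\le\exp\Big\{o(D)+\omega\sqrt{(1+\lambda)r}+\tfrac12(1+\lambda)\omega^2\Big\}\le K^{1/2-2c_1}.\tag{8}$$

The last step uses (6), since the exponent is $\{1+o(1)\}(1/\pi+4\delta)^2\lambda D$.

*Step 3. A background of invalid instruments.* Let $Q=\mathcal E/\int_E\mathcal E$ and

$$q(x,y)=(Q*\phi_{I+S_E})(x)\,\phi_{I+S_F}(y).$$

This is an even mixture of translates of $\phi_{I+S}$. Put $M=S_F(I+S_F)^{-1}$ and $\ell(y)=(\operatorname{tr}M-y^\top My)/2$. Then

$$\phi_{I+S_F}=\phi\,e^{-D_F-\ell},\qquad\phi_{I+S_E}\ge e^{-D_E-r/2}\phi.$$

Since $\log\mathcal E$ is $O(b)$-Lipschitz, Jensen's inequality gives $\mathcal E*\phi\ge e^{-O(b\sqrt r)}\mathcal E$. Therefore

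$$q(x,y)\ge e^{-D-o(D)}\,\mathcal E(x)\,\phi(y)\,e^{-\ell(y)}.\tag{9}$$

Define the Hilbert norm $\|f\|_*^2=\int f^2/(\phi+q)$ on $\mathbb R^d$. Let $\mathcal M$ consist of the functions $\nu*\phi_{I+S}$ of finite norm, where $\nu$ is a signed measure with $\|\nu\|\le K^{1/2-c_1}$. Write $g_0(x,y)=g(x)\phi(y)$. The next two steps prove

$$\inf_{f\in\mathcal M}\|f-g_0\|_*\to0.\tag{10}$$

*Step 4. Truncation on $F$.* Let $D_0=D/\Lambda$ and $\zeta(y)=\Phi\{(D_0-\ell(y))/\sqrt{D_0}\}$, where $\Phi$ is the standard normal distribution function. Under $\phi$, $\ell$ has mean zero and variance at most $2D=o(D_0^2)$, by (2). Hence $\zeta\to1$ in probability. The Chernoff bound gives $\zeta\le e^{(D_0-\ell)/2+D_0/8}$, so

$$\zeta^2e^\ell\le e^{5D_0/4}=e^{o(D)}.$$

Put $g_1(x,y)=G(x)\zeta(y)\phi(y)$. By (7),

$$g_1-g_0=(\Theta\zeta-1)g_0+\mathcal R(x)\zeta(y)\phi(y).$$

The squared norm of the first term is at most $\mathbb E_\phi\{(u^\top x)^2(\Theta\zeta-1)^2\}\to0$. We split the squared norm of the second term into two regions.

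On $|x|\le b$, bound the denominator below by $\phi(x)\phi(y)$. Since $2w(x)=|x|^2/2$ there, the contribution is at most $e^{-2c_2D}(2\pi)^{r/2}e^{o(D)}\to0$.

On $|x|>b$, bound the denominator below by (9). Since $2w(x)=D$ there, the contribution is at most

$$e^{-2c_2D-D}\,e^{D+o(D)}\int_E\mathcal E\int_F\zeta^2e^\ell\phi\to0.$$

Thus $\|g_1-g_0\|_*\to0$. In particular, $\|g_1\|_*\le2$ eventually.

*Step 5. Analytic continuation on $F$.* Suppose that $g_1$ is at distance $\varrho>0$ from the convex symmetric set $\mathcal M$. By separation, there is $\psi$ with $\int\psi^2(\phi+q)=1$ and

$$\varrho+\sup_{f\in\mathcal M}\Big|\int\psi f\Big|\le\int\psi g_1\le2.\tag{11}$$

For $0<\operatorname{Re}z<1+1/(4\Lambda)$, define

$$\Gamma(z)=\iint\psi(x,y)\,G(x)\,\phi(y)\,e^{-z\ell(y)}\,dx\,dy.$$

Below, $C_\Lambda$ and $c_\Lambda$ are positive constants depending only on $\Lambda$ and $c_1$. Since $\|M\|\le\Lambda/(1+\Lambda)$, (2) gives, for real $|s|\le1+1/(2\Lambda)$,

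$$\int\phi\,e^{-s\ell}=e^{-s\operatorname{tr}M/2}\det(I-sM)^{-1/2}\le e^{C_\Lambda D}.$$

By (7), (9) and the Cauchy–Schwarz inequality,

$$|\Gamma(z)|^2\le e^{D+o(D)}\int\phi\,e^{-(2\operatorname{Re}z-1)\ell}.$$

So $\Gamma$ is holomorphic and bounded by $e^{C_\Lambda D}$ on the strip, and it is bounded by $e^D$ on the line $\operatorname{Re}z=1/2$.

Now take real $z\in[1,1+1/(8\Lambda)]$. The function $\phi e^{-z\ell}$ has mass at most $e^{C_\Lambda D}$ and is proportional to a normal density with covariance $(I-zM)^{-1}\succeq I+S_F$. By (8), $G\,\phi e^{-z\ell}$ therefore lies in $e^{C_\Lambda D}K^{-c_1}\mathcal M$. Then (11) gives $|\Gamma(z)|\le2e^{C_\Lambda D}K^{-c_1}$ on this segment. By (F3),

$$|\Gamma(1/2+it)|\le2e^{C_\Lambda D}K^{-c_\Lambda},\qquad|t|\le\Lambda.$$

Laplace inversion, with $z=1/2+it$, gives

$$\zeta=\frac1{2\pi}\int_{\mathbb R}z^{-1}e^{z(D_0-\ell)+D_0z^2/2}\,dt.$$

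Substituting this into $g_1$ and splitting the integral at $|t|=\Lambda$, we get

$$\varrho\le\int\psi g_1\le e^{D_0}\int e^{-D_0t^2/2}|\Gamma(1/2+it)|\,dt\le C\big\{e^{(C_\Lambda+1)D-c_\Lambda L}+e^{2D-\Lambda D/2}\big\}.$$

Because $D/L\to0$, we can let $\Lambda$ grow so slowly that $(C_\Lambda+2)D\le c_\Lambda L$. Then $\varrho\to0$. Together with Step 4, this proves (10).

*Step 6. Two indistinguishable models.* Take $f=\nu*\phi_{I+S}\in\mathcal M$ with $\|f-g_0\|_*\to0$. Since $g_0$ is odd and $\phi+q$ is even, we may replace $\nu$ by its odd part. Then $\nu$ has total mass zero.

Let $p'=(1+p)/2$, $\Delta=2A/\sqrt K$ and $\Delta_k=\gamma_k\Delta$. Define the densities

$$\begin{aligned}P_{0,k}&=p'\phi+p'(\Delta_k\nu)_+*\phi_{I+S}+t_kq,\\P_{1,k}&=p'\phi(\cdot-\Delta_ku)+p'(\Delta_k\nu)_-*\phi_{I+S}+t_kq,\end{aligned}$$

where $t_k=1-p'-p'|\Delta_k|\|\nu\|/2\to1-p'$.

These arise by making each instrument valid independently with probability $p'$ and drawing the invalid means at random. The first has $\vartheta=0$ and the second has $\vartheta=\Delta u$. In both, (C2) holds with probability tending to one.

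We have $P_{1,k}-P_{0,k}=p'\{\phi(\cdot-\Delta_ku)-\phi-\Delta_kf\}$, and $P_{0,k}$ is at least a constant multiple of $\phi+q$. Also,

$$\int\frac{\{\phi(\cdot-\Delta_ku)-\phi-\Delta_kg_0\}^2}{\phi}=e^{\Delta_k^2}-1-\Delta_k^2=O(K^{-2}).$$

Hence $\chi^2(P_{1,k},P_{0,k})=o(1/K)$ uniformly in $k$, and the total variation distance between the product laws tends to zero. Their values of $\theta_1$ differ by $2A\sigma_1/\sqrt K$. Le Cam's two-point argument completes the proof. ∎

### A.4 Proof of Theorem 1(iii)

Take $\theta=0$ and $a_k=0$, and make each instrument valid independently with probability $p'=(1+p)/2$. The Bayes probability of misclassifying an instrument is at least

$$(1-p')\int\min(\phi,\phi_{I+S})\ge\tfrac12(1-p')e^{-D},$$

by the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). Condition (C2) fails with probability exponentially small in $K$. Since $Ke^{-D}=K^{1-o(1)}$, the claim follows. ∎

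### A.5 Proof of Theorem 2

*Step 1. A modulated mode.* For $l\in[L^{-1/2},L]$, put $\omega^2=L/(1+l)$ and $\psi(s)=e^{-s^2/(2L)}\cos(\omega s)$. For a unit vector $v$, estimate $z_0=v^\top\vartheta$ by a maximizer $\hat z$ of

$$\hat f(z)=K^{-1}\sum_k\psi(v^\top W_k-\gamma_kz).$$

For $Z$ normal with mean $a$ and variance $s$,

$$\mathbb E\psi(Z)=A_s\,e^{-a^2/\{2(L+s)\}}\cos\frac{\omega aL}{L+s},\qquad A_s=\sqrt{\frac L{L+s}}\exp\Big\{-\frac{\omega^2sL}{2(L+s)}\Big\}.$$

Call $(v,l)$ *admissible* if $v^\top Sv\ge l-C_0/L$ for every whitened covariance $S$ in the model. Here $C_0$ is a large constant depending on the model. For admissible pairs $l$ is bounded, so each invalid term and its $z$-derivative have expectation $O(\sqrt{L/K})$.

The functions $\psi$ and $\psi'$ have total variation $O(L^{3/2})$. Each is therefore an integral of indicators of half-lines against a measure of that mass. The sets $\{v^\top W-\gamma z\le t\}$ are half-spaces in $\mathbb R^{d+1}$. The Vapnik–Chervonenkis inequality for independent observations bounds the fluctuations of $\hat f$ and $\hat f'$ by $O_p(L^{3/2}K^{-1/2})$, uniformly in $(v,l,z)$.

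Let $f_{\mathcal V}$ be the expectation of the valid terms of $\hat f$. With probability tending to one, $\hat f-f_{\mathcal V}$ and its derivative are at most $L^2K^{-1/2}$ in absolute value, simultaneously for all admissible pairs. On that event,

$$cA_1\min\{1,(\hat z-z_0)^2/L\}\le f_{\mathcal V}(z_0)-f_{\mathcal V}(\hat z)\le2L^2K^{-1/2}\min\{1,|\hat z-z_0|\}.$$

We have $K^{-1/2}/A_1\le2\varepsilon_K(l)$ and $L^2\varepsilon_K(l)\to0$. It follows that $|\hat z-z_0|\le CL^3\varepsilon_K(l)$.

Now suppose that $v^\top Sv\ge l$ for every $S$. Both $v$ and the normalization of $v+u/L$ are then admissible with $l$, and

$$u^\top\vartheta=L\{(v+u/L)^\top\vartheta-v^\top\vartheta\}.$$

Substituting the two modes gives an estimator $\hat t(v,l)$. With probability tending to one, simultaneously over all such pairs,

$$|\hat t(v,l)-u^\top\vartheta|\le L^5\varepsilon_K(l).\tag{12}$$

Taking $l=\lambda(\mathcal T)$ and an optimal $v$ proves attainment in (i).

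*Step 2. Adaptation.* Restrict $l$ to the multiples of $1/L$ in $[L^{-1/2},L]$. For $t\in\mathbb R$ and a unit vector $v_0$, call $(t,v_0,l)$ *compatible* if

$$|\hat t(v,l')-t|\le L^5\varepsilon_K(l')$$

for all grid points $l'\le l$ and all unit $v$ with $(v^\top v_0)^2\ge1/2$. Choose a compatible triple with the largest $l$ and report $\sigma_1t$. Report zero if there is none.

Let $l^*$ be the largest grid point not exceeding $\lambda/2$. Since $v^\top Sv\ge\lambda(v^\top v_1)^2$, (12) shows that $(u^\top\vartheta,v_1,l^*)$ is compatible. The chosen triple therefore has $l\ge l^*$.

A unit vector $v$ bisecting the smaller angle between the lines through $v_0$ and $v_1$ has squared inner product at least $1/2$ with each. Comparing $t$ and $u^\top\vartheta$ with $\hat t(v,l^*)$ gives

$$|t-u^\top\vartheta|\le2L^5\varepsilon_K(l^*)=O\{L^5\varepsilon_K(\lambda/2)\}.$$

*Step 3. Lower bounds.* Let $\mathcal S$ be a finite set of whitened covariances, partitioned into $\mathcal S_0$ and $\mathcal S_1$. Put $\lambda_*=\max_{|v|=1}\min_{S\in\mathcal S}v^\top Sv$, so that

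$$\Pi(t):=\sum_{S\in\mathcal S}e^{-t^\top St/2}\ge e^{-\lambda_*|t|^2/2}.$$

Let $\omega^2=L/(1+\lambda_*)$, $\Delta=L^{-C'}\varepsilon_K(\lambda_*)$ and $\Delta_k=\gamma_k\Delta$. Choose a smooth radial cutoff $\chi_\omega$ equal to 1 for $|t|\le\omega$ and to 0 for $|t|\ge\omega+1/\omega$, with $j$th derivatives $O(\omega^j)$. Define $\nu_k$ through its Fourier transform,

$$\hat\nu_k(t)=\chi_\omega(t)\,(e^{i\Delta_ku^\top t}-1)/\Pi(t).$$

It is real and has integral zero. The remainder

$$\mathcal R_k=\phi(\cdot-\Delta_ku)-\phi-\sum_{S\in\mathcal S}\nu_k*\phi_{I+S}$$

has transform $(1-\chi_\omega)(e^{i\Delta_ku^\top t}-1)e^{-|t|^2/2}$.

Derivatives of $1/\Pi$ of order $j$ are $O\{(1+|t|)^j/\Pi\}$. Let $Q$ be the probability density proportional to $(1+|x|^2)^{-d}$. Integrating by parts up to $2d$ times gives

$$|\nu_k|\le L^C\Delta e^{\lambda_*\omega^2/2}Q=L^{C-C'}Q,\qquad|\mathcal R_k|\le L^C\Delta e^{-\omega^2/2}Q=L^{C-C'}K^{-1/2}Q,$$

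where $C$ does not depend on $C'$. Take $C'=C+1$.

Let $\bar S=\sum_{S\in\mathcal S}S$ and $q=Q*\phi_{I+\bar S}$. For each $S\in\mathcal S$, we have $q=Q_S*\phi_{I+S}$ with $Q_S=Q*\mathcal N(0,\bar S-S)\ge cQ$. Likewise $q\ge cQ$. With $p'=(1+p)/2$, define

$$\begin{aligned}P_{0,k}&=p'\phi+(1-p')q+p'\sum_{S\in\mathcal S_0}\nu_k*\phi_{I+S},\\P_{1,k}&=p'\phi(\cdot-\Delta_ku)+(1-p')q-p'\sum_{S\in\mathcal S_1}\nu_k*\phi_{I+S}.\end{aligned}$$

Since $|\nu_k|\le Q/L$, for large $K$ the invalid part of $P_{j,k}$ is a positive mixture using only the types in $\mathcal S_j$, or any one type if $\mathcal S_j$ is empty. Moreover $P_{1,k}-P_{0,k}=p'\mathcal R_k$, so $\chi^2(P_{1,k},P_{0,k})=o(1/K)$. The two-point argument of Section A.3 gives the lower bound $\sigma_1\Delta/2$.

For (i), let $\mathcal S_0$ contain all the types. For (ii), take $\mathcal S_0=\{l\,vv^\top\}$ and $\mathcal S_1=\{l\,v'v'^\top\}$ with $v$ and $v'$ orthonormal. Then $\lambda_*=l/2$. ∎
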